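# Online Convex Optimization with Binary Constraints and Learned Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization of convex losses over $\{0,1\}^n$. The dynamic regret bound of Lesage-Landry, Taylor, and Callaway for this problem is dominated by a rounding term $L\sqrt n\,\tau/2$, where $L$ bounds the gradients and $\tau$ is the time horizon. We design an algorithm, binary online descent with learned rounding (`bOLR`), that learns how to correlate its rounding errors from one gradient per round. Its rounding term never exceeds $L\sqrt n\,\tau/2$. Up to a learning term of order $\sqrt\tau$, it is also at most the cost of perturbing the relaxed optima by the best admissible Gaussian noise in hindsight. The bound extends to time-varying noise covariances. For losses that are Lipschitz in an unknown seminorm of rank $r$, the cost per round is within $O(\log^2 2r)$ of the hereditary discrepancy of that seminorm. We prove that every algorithm must pay a quarter of this discrepancy, even if it knows the seminorm. In setpoint tracking with $n$ available loads, the coefficient of $\tau$ in the regret bound falls from order $n^2$ to a constant.

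## I. Introduction

In online convex optimization (OCO), each decision is made before the corresponding loss is known. When decisions are binary, as in the dispatch of air conditioners for demand response, a natural approach is to update a continuous variable and round it. Binary online gradient descent (`bOGD`) [1] rounds the coordinates independently. By [1, Theorem 1], its expected dynamic regret satisfies

$$
\mathbb E[\mathtt R_\tau]\le O\big(\sqrt\tau\,(1+V_\tau)\big)+\frac{L\sqrt n\,\tau}{2}. \tag{1}
$$

Here $V_\tau$ is the cumulative variation of the relaxed round optima, and the implied constant depends on $n$, $L$, and the step size parameter.

Known OCO methods improve the first term of (1). The main difficulty is the second term, which determines the long-run average regret and depends on the losses only through $L$. Many losses depend nonlinearly on only a few aggregates of the decision, or on a structured family of them. Correlated rounding errors can cancel in these aggregates. However, the decision maker does not know in advance which correlations are useful, and they may change over time.

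In this work, we learn the correlations online under the assumptions of [1]. We also determine how far the rounding term can be reduced by any algorithm.

*Related work.* To our knowledge, the rounding term in (1) has not been improved for general convex losses. Combining the rounding step of [1] with the method of Zhang, Lu, and Zhou [3], which refines [2], reduces the first term to $O(\sqrt{\tau(1+V_\tau)})$ and leaves the second unchanged. We use their method for our continuous update. Submodular losses admit lossless rounding [4], [5], and mixed discrete and continuous problems are studied under other structural assumptions in [6]. Exponential weights [7] over all $2^n$ decisions gives sublinear static regret, but does not bound the dynamic regret in terms of $V_\tau$.

Rounding for a *known* norm is a classical topic in discrepancy theory. Lovász, Spencer, and Vesztergombi [8] reduced it to choosing signs, one binary digit at a time. Signs with Gaussian-like errors can be sampled efficiently [9]–[11], and Gaussian comparisons in convex order are studied in [13]. Our rounding function combines [8] with the Gaussian triplet walk of Aden-Ali [12].

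The closest offline result is due to Dadush, Nikolov, Talwar, and Tomczak-Jaegermann [14]. For a known $r$-dimensional norm, they optimize a Gaussian covariance and obtain a cost within $O(\log^{5/2}r)$ of the hereditary discrepancy. Our Lemma 4 follows their approach, and the smaller exponent comes from a recent estimate in convex geometry [17], [18]. In [15], gradients sampled from a fixed distribution guide the rounding of neural network weights. These works do not bound regret against changing losses.

Our contributions are as follows:

- We give a rank-one update that learns the rounding covariance from the gradient at the implemented decision. This update and its analysis (Lemma 2) are the main new ingredient.
- We prove a dynamic regret bound that improves on (1) and competes with any sequence of admissible covariances (Theorem 1). The algorithm needs $O(n^2\log 2\tau)$ operations per round on average.
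- We show that the constant $L\sqrt n/2$ is essentially optimal if only $L$ is taken into account. For every seminorm, however, the optimal constant is its hereditary discrepancy up to a factor of four. Our algorithm attains it up to a squared logarithm without knowing the seminorm (Corollary 1 and Theorem 2).
- We apply the bound to setpoint tracking with on/off loads (Corollary 2).

## II. OCO with learned rounding

Let $f_1,\dots,f_\tau:[0,1]^n\to\mathbb R$ be a fixed sequence of convex, differentiable losses with $\|\nabla f_t\|_2\le L$, where $L>0$. An $\ell_1$-regularizer is linear on the cube and can be included in $f_t$. In round $t$, the decision maker implements $\hat{\mathbf x}_t\in\{0,1\}^n$ and then observes $\mathbf g_t=\nabla f_t(\hat{\mathbf x}_t)$. Let $\mathbf b_t^\star$ and $\mathbf x_t^\star$ minimize $f_t$ over $\{0,1\}^n$ and $[0,1]^n$, respectively. As in [1], define

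$$
\mathtt R_\tau=\sum_{t=1}^\tau\big(f_t(\hat{\mathbf x}_t)-f_t(\mathbf b_t^\star)\big),\qquad
V_\tau=\sum_{t=1}^{\tau-1}\|\mathbf x_{t+1}^\star-\mathbf x_t^\star\|_2 .
$$

We write $\mathbf e_i$ for the $i$th coordinate vector. Let $m=\lceil\log_2 2\tau\rceil$ and let $\mathcal G=[0,1]^n\cap2^{-m}\mathbb Z^n$. A *signing* of $S\subseteq\{1,\dots,n\}$ is a vector with entries $\pm1$ on $S$ and $0$ elsewhere. The algorithm maintains a relaxed decision $\mathbf x_t\in\mathcal G$ and a positive definite matrix $\Sigma_t$. It has three parts.

*Rounding function.* We use the following coupling [12, Lemma 6]. Suppose $p_j^+,p_j^-\in[0,\frac13]$ and $p_j^++p_j^-\ge\frac13$ for $j=1,2,3$. Then one can sample, in constant time, $(d_1,d_2,d_3)\in\{-1,0,1\}^3$ such that

$$
\Pr[d_j=\pm1]=p_j^\pm,\qquad d_1+d_2+d_3\in\{-1,1\}. \tag{2}
$$

Let $\mathbf x\in\mathcal G$, and let $Q=\Sigma^{-1}$ have diagonal entries at most $4/3$. To compute $\mathcal R(\mathbf x,\Sigma)$, set $\mathbf y=\mathbf x$ and perform the following stage for $k=m,m-1,\dots,1$.

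1. Draw independent $\mathbf z,\mathbf z'\sim\mathcal N(0,\Sigma)$. Set $\mathbf w_1=\mathbf z$ and $\mathbf w_{2,3}=-\frac12\mathbf z\pm\frac{\sqrt3}2\mathbf z'$.
2. For each $i$ such that $2^k\mathbf y(i)$ is odd, in turn, sample (2) with
$$p_j^\pm=\tfrac13\min\big\{1,\exp\big(\mp(Q\mathbf w_j)(i)-Q_{ii}/2\big)\big\},$$
and add $d_j\mathbf e_i$ to $\mathbf w_j$ for $j=1,2,3$.
3. Add $2^{-k}(\mathbf w_1+\mathbf w_2+\mathbf w_3)$ to $\mathbf y$.

The output is the final $\mathbf y$. We implement $\hat{\mathbf x}_t=\mathcal R(\mathbf x_t,\Sigma_t)$ and denote the rounding error by $\boldsymbol\xi_t=\hat{\mathbf x}_t-\mathbf x_t$.

*Covariance update.* For a step size $\beta>0$, set

$$
P_t=I+\beta\,\boldsymbol\xi_t\mathbf g_t^\top,\qquad \Sigma=P_t^{-1}\Sigma_tP_t^{-\top}. \tag{3}
$$

Then, for $i=1,\dots,n$ in turn, apply the *repair*

$$
\Sigma\leftarrow\Sigma+\Big(1-\frac1q\Big)\mathbf e_i\mathbf e_i^\top\qquad\text{if } q=(\Sigma^{-1})_{ii}>\frac43. \tag{4}
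$$

The result is $\Sigma_{t+1}$. By the Sherman–Morrison formula, a repair sets $(\Sigma^{-1})_{ii}$ to one and increases no diagonal entry of $\Sigma^{-1}$. Hence $\Sigma_{t+1}$ is a valid input to $\mathcal R$.

*Continuous update.* Following [3], we run $m$ gradient descents and weight them exponentially:

$$
\mathbf x^j_{t+1}=\Pi\Big(\mathbf x_t^j-\frac{2^{j-1}\sqrt n}{L\sqrt\tau}\,\mathbf g_t\Big),\qquad
\omega^j_{t+1}\propto\omega_t^j\exp\Big(-\frac{2\,\mathbf g_t^\top\mathbf x_t^j}{L\sqrt{n\tau}}\Big). \tag{5}
$$

Here $j=1,\dots,m$, the map $\Pi$ is the Euclidean projection onto the cube, and the weights sum to one.

> **Algorithm 1: Binary online descent with learned rounding (`bOLR`)**
>
> **Parameters:** $\tau$, $L$, and $0<a\le\sqrt\tau/2$.
>
> **Initialization:** $\beta=a/(L\sqrt{n\tau})$, $\Sigma_1=2I$, $\mathbf x_1^j\in[0,1]^n$, and $\omega_1^j\propto2^{-j}$.
>
> For $t=1,\dots,\tau$:
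>
> 1. Let $\mathbf x_t$ be a point of $\mathcal G$ nearest to $\sum_j\omega_t^j\mathbf x_t^j$.
> 2. Implement $\hat{\mathbf x}_t=\mathcal R(\mathbf x_t,\Sigma_t)$ and observe $\mathbf g_t$.
> 3. Compute $\Sigma_{t+1}$ using (3) and (4).
> 4. Apply (5).

The restriction on $a$ gives $|\beta\,\mathbf g_t^\top\boldsymbol\xi_t|\le\frac12$, so $P_t$ is invertible.

## III. Regret Analysis

We begin with one lemma for each part of the algorithm. The first compares the rounding error with Gaussian noise.

**Lemma 1.** *Let $\mathbf x\in\mathcal G$ and $\Sigma\succ0$, with $(\Sigma^{-1})_{ii}\le4/3$ for all $i$. Then $\mathcal R(\mathbf x,\Sigma)$ is binary. For every convex $\phi:\mathbb R^n\to\mathbb R$, the error $\boldsymbol\xi=\mathcal R(\mathbf x,\Sigma)-\mathbf x$ satisfies*

$$
\mathbb E\,\phi(\boldsymbol\xi)\le\mathbb E\,\phi(3\mathbf w),\qquad\mathbf w\sim\mathcal N(0,\Sigma).
$$

*Moreover, $\mathbb E\,\boldsymbol\xi=0$, $\mathbb E\|\boldsymbol\xi\|_2^2\le n/4$, and $\mathbb E[\boldsymbol\xi^\top\Sigma^{-1}\boldsymbol\xi]\le9n$.*

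The proof is given in Appendix A. We will compare $\Sigma_t$ with the *admissible covariances*

$$
\mathcal C=\{C:\ 0\prec C\preceq2I,\ \ (C^{-1})_{ii}\le1\text{ for all }i\}.
$$

An admissible Gaussian has variance at least one in each coordinate, conditionally on the other coordinates. Its variance in other directions can be much smaller.

For positive definite $C$ and $C'$, let $\delta(C,C')=\sum_i|\ln\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $C^{-1}C'$. The cumulative variation of $C_1,\dots,C_\tau\in\mathcal C$ is

$$
D_\tau=\sum_{t=1}^\tau\delta(C_{t-1},C_t),\qquad C_0=2I .
$$

**Lemma 2.** *Let $C_1,\dots,C_\tau\in\mathcal C$ and $T_t=2C_t(\Sigma_t+C_t)^{-1}$. Then $T_t\Sigma_tT_t^\top\preceq C_t$. If $K_\tau$ is the total number of repairs, then*

$$
\mathbb E\sum_{t=1}^\tau\mathbf g_t^\top(\boldsymbol\xi_t-T_t\boldsymbol\xi_t)+\frac{\mathbb E K_\tau}{98\beta}\le\frac{D_\tau}{2\beta}+19\beta nL^2\tau .
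$$

The proof is given in Appendix B. The lemma says that little would be gained by replacing each rounding error with $T_t\boldsymbol\xi_t$, an error whose shape is controlled by $C_t$. This holds even though $\mathbf g_t$ depends on $\boldsymbol\xi_t$.

The next lemma is the guarantee of [3], adjusted for the grid. We include its proof in Appendix C.

**Lemma 3.** *For any $\mathbf u_1,\dots,\mathbf u_\tau\in[0,1]^n$ with $U=\sum_{t<\tau}\|\mathbf u_{t+1}-\mathbf u_t\|_2$, every run of `bOLR` satisfies*

$$
\sum_{t=1}^\tau\mathbf g_t^\top(\mathbf x_t-\mathbf u_t)\le4L\sqrt{\tau(n+\sqrt n\,U)} .
$$

Gaussian noise can leave the cube, so we measure its cost with the tangent model

$$
\check f_t(\mathbf y)=\max_{\mathbf b\in\{0,1\}^n}\big\{f_t(\mathbf b)+\nabla f_t(\mathbf b)^\top(\mathbf y-\mathbf b)\big\},\qquad\mathbf y\in\mathbb R^n .
$$

This convex function is used only in the analysis. It is at most $f_t$ on the cube, and it is at most any convex differentiable extension of $f_t$ on $\mathbb R^n$. Define

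$$
\gamma_t(C)=\mathbb E\,\check f_t(\mathbf x_t^\star+3\mathbf w)-f_t(\mathbf x_t^\star),\qquad\mathbf w\sim\mathcal N(0,C).
$$

**Theorem 1 (Regret bound for `bOLR`).** *For every horizon $\tau$ and every sequence $C_1,\dots,C_\tau\in\mathcal C$,*

$$
\mathbb E[\mathtt R_\tau]\le4L\sqrt{\tau(n+\sqrt n\,V_\tau)}+\min\left\{\frac{L\sqrt n\,\tau}2,\ \ \sum_{t=1}^\tau\gamma_t(C_t)+\Big(\frac{D_\tau}{2a}+19a\Big)L\sqrt{n\tau}\right\}.
$$

*The algorithm uses one gradient per round and $O(n^2\tau\log2\tau)$ operations in expectation. Real arithmetic, elementary functions, and scalar random draws are counted at unit cost.*

The proof is given in Appendix D. The algorithm does not know the $C_t$, so the bound holds for the best sequence in hindsight. If an upper bound $D\in[1,\tau/4]$ on $D_\tau$ is available, then $a=\sqrt D$ makes the last term at most $20L\sqrt{n\tau D}$.

The proof also covers two variants.

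- It only requires $f_t$, $\mathbf x_t^\star$, and $C_t$ to be determined before the randomization of round $t$. They may therefore depend on earlier decisions. In that case, $V_\tau$, $D_\tau$, and $\gamma_t(C_t)$ are replaced by their expectations.
- The covariance analysis does not depend on (5). If each relaxed problem can be solved after its round, one may take $\mathbf x_t$ to be the grid point nearest to $\mathbf x_{t-1}^\star$. The first term then becomes $L(V_\tau+2\sqrt n)$, and the minimum is unchanged.

We now evaluate the bound. Given a seminorm $N$ on $\mathbb R^n$, we call a loss $f$ *$N$-regular* if there is a vector $\mathbf c$ such that

$$
|(\nabla f(\mathbf x)-\mathbf c)^\top\mathbf z|\le N(\mathbf z)\qquad\text{for all }\mathbf x\in[0,1]^n,\ \mathbf z\in\mathbb R^n .
$$

That is, $f$ is 1-Lipschitz in $N$ up to a linear term. The assumption of [1] corresponds to $N=L\|\cdot\|_2$. The *rank* of $N$ is the codimension of its kernel, and its *hereditary discrepancy* is

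$$
\operatorname{hd}(N)=\max_{S\subseteq\{1,\dots,n\}}\ \min_{\boldsymbol\chi\text{ a signing of }S}N(\boldsymbol\chi).
$$

**Lemma 4.** *There is an absolute constant $c$ with the following property. Let $N$ have rank $r\ge1$, let $G=\max_iN(\mathbf e_i)$, and set*

$$
\Lambda(N)=\min\{rG,\ c\operatorname{hd}(N)\ln^2 2r\}.
$$

*Then some $C\in\mathcal C$ satisfies $\delta(2I,C)\le r\ln(1+n/r)$ and $\mathbb E\,N(\mathbf w)\le\sqrt2\,\Lambda(N)$, where $\mathbf w\sim\mathcal N(0,C)$.*

The proof is given in Appendix E.

**Corollary 1 (Regret bound for unknown seminorms).** *Suppose each $f_t$ is $N_t$-regular and that $N=\frac1\tau\sum_tN_t$ has rank $r\ge1$. Then `bOLR` with $a=\frac12$ satisfies*

$$
\mathbb E[\mathtt R_\tau]\le3\sqrt2\,\Lambda(N)\,\tau+4L\sqrt{\tau(n+\sqrt n\,V_\tau)}+\Big(10+r\ln\big(1+\tfrac nr\big)\Big)L\sqrt{n\tau}.
$$

*Proof.* Each tangent plane in $\check f_t$ is at most $f_t(\mathbf x_t^\star)$ at $\mathbf x_t^\star$. Regularity therefore gives

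$$
\check f_t(\mathbf x_t^\star+\mathbf z)\le f_t(\mathbf x_t^\star)+\mathbf c_t^\top\mathbf z+N_t(\mathbf z).
$$

Hence $\sum_t\gamma_t(C)\le3\tau\,\mathbb E\,N(\mathbf w)$. Apply Theorem 1 with every $C_t$ equal to the matrix of Lemma 4. ∎

For example, let $f_t(\mathbf x)=\phi_t(A\mathbf x)$, where $A\mathbf x$ lists the $n$ partial sums of $\mathbf x$ and $\phi_t$ is convex with $\|\nabla\phi_t\|_1\le1$. Such losses can penalize line flows along a feeder. Here $L=\sqrt n$, so (1) charges $n/2$ per round. The losses are regular for $N=\|A\,\cdot\|_\infty$, and alternating signs show that $\operatorname{hd}(N)=1$. The linear term of Corollary 1 is thus $O(\log^2 2n)$ per round, even if the order of the loads along the feeder is unknown.

We next show that these linear terms are necessary.

**Theorem 2 (Lower bounds).** *Fix $\tau$, $\epsilon>0$, and any randomized algorithm. The algorithm may observe all of $f_t$ after round $t$ and use unlimited computation.*

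*(i) There are convex differentiable losses with $\|\nabla f_t\|_2\le L$, all with the same unique relaxed optimum, such that*

$$
\mathbb E[\mathtt R_\tau]\ge\Big(1-\frac1{2n}\Big)\frac{L\sqrt n\,\tau}2-\epsilon\tau .
$$

*(ii) Let $N$ be any seminorm, known to the algorithm, and let $L^2\ge4\sum_iN(\mathbf e_i)^2$. There are convex differentiable $N$-regular losses with $\|\nabla f_t\|_2\le L$ and a common relaxed optimum such that*

$$
\mathbb E[\mathtt R_\tau]\ge\frac{\operatorname{hd}(N)\,\tau}4-\epsilon\tau .
$$

The proof is given in Appendix F. By part (i), sublinear dynamic regret is impossible in general, even when $V_\tau=0$. This is consistent with [1, Corollary 1], whose exponent tends to one as $\tau$ grows. Any substantial reduction of the rounding term in (1) must therefore depend on more than $L$.

By part (ii), the coefficient of $\tau$ in Corollary 1 is optimal within $O(\log^2 2r)$ for every seminorm. As a function of $r$ and $G$, it is optimal within an absolute constant, because $N(\mathbf z)=G\sum_{i\le r}|\mathbf z(i)|$ has $\operatorname{hd}(N)=rG$.

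Part (ii) is itself tight within a factor of four. If $N$ is known and computation is unlimited, each stage of $\mathcal R$ can use an optimal signing multiplied by a fair random sign, following [8]. Then $\mathbb E\,\boldsymbol\xi_t=0$ and $N(\boldsymbol\xi_t)\le\operatorname{hd}(N)$, so $\mathbb E[\mathbf g_t^\top\boldsymbol\xi_t]\le\operatorname{hd}(N)$. Convexity and Lemma 3 give a regret bound with linear term $\operatorname{hd}(N)\tau$.

## IV. Application to demand response

### A. Setup

An aggregator switches $n$ thermostatically controlled loads to track a power setpoint. On the cube, and up to an additive constant, the loss of [1, Section IV] has the form

$$
f_t(\mathbf x)=(s_t-\mathbf p_t^\top\mathbf x)^2+\mathbf c_t^\top\mathbf x+\frac1{t^2}\sum_{i=1}^n\kappa_{t,i}\,\mathbf x(i)^2,\qquad0\le\kappa_{t,i}\le\kappa. \tag{6}
$$

Here $s_t$ is the setpoint net of uncontrollable consumption. The entry $\mathbf p_t(i)\in[0,p_{\max}]$ is the power of load $i$, and is zero when that load is unavailable. The other terms come from the sparsity and temperature regularizers.

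**Corollary 2 (Setpoint tracking).** *Let $\bar{\mathbf p}_1,\dots,\bar{\mathbf p}_\tau\in[0,p_{\max}]^n$ be any piecewise constant sequence with $J$ pieces. For the losses (6), `bOLR` satisfies*

$$
\begin{aligned}
\mathbb E[\mathtt R_\tau]\le{}&18p_{\max}^2\tau+18\sum_{t=1}^\tau\|\mathbf p_t-\bar{\mathbf p}_t\|_2^2+30n\kappa\\
&+4L\sqrt{\tau(n+\sqrt n\,V_\tau)}+\Big(\frac{J\ln(1+n)}a+19a\Big)L\sqrt{n\tau}.
\end{aligned}
$$

*Proof.* Let $B_t=[\,I\ \ \bar{\mathbf p}_t/p_{\max}\,]$ and $C_t=2(B_tB_t^\top)^{-1}\in\mathcal C$. The vector $\mathbf p_t$ is the image under $B_t$ of $(\mathbf p_t-\bar{\mathbf p}_t,\,p_{\max})$. Because $B_t^\top(B_tB_t^\top)^{-1}B_t$ is an orthogonal projection,

$$
\mathbf p_t^\top C_t\mathbf p_t\le2\big(\|\mathbf p_t-\bar{\mathbf p}_t\|_2^2+p_{\max}^2\big).
$$

The formula (6) is convex on $\mathbb R^n$, so $\gamma_t(C_t)\le9\,\mathbf p_t^\top C_t\mathbf p_t+18n\kappa/t^2$. The last terms sum to at most $30n\kappa$.

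Each difference $C_t^{-1}-C_{t-1}^{-1}$ has rank at most two, and $\frac2{1+n}I\preceq C_t\preceq2I$. Each of the at most $J$ changes thus adds at most $2\ln(1+n)$ to $D_\tau$. Theorem 1 gives the claim. ∎

The algorithm does not need to know $\bar{\mathbf p}_t$. If availability depends on past decisions, as it does under lockout, the bound holds for each fixed sequence $\bar{\mathbf p}_t$ with an expectation on the right-hand side.

### B. Example

Let $n$ be even and $f_t(\mathbf x)=(n/2-\mathbf 1^\top\mathbf x)^2$. Then $L=n^{3/2}$, and the rounding term in (1) is $n^2\tau/2$. Unregularized `bOGD` started at $\frac12\mathbf 1$ never moves, and its expected regret is exactly $n\tau/4$ for every step size. Corollary 2 with $a=\frac12$ gives

$$
\mathbb E[\mathtt R_\tau]\le18\tau+O\big(n^2\sqrt\tau\log n\big).
$$

Thus, for large $n$ and long horizons, `bOLR` improves on the actual regret of `bOGD` as well as on its bound.

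## V. Conclusion

We have shown that the correlations used to round binary decisions can be learned from one gradient per round. The resulting bound keeps the worst-case rounding term of [1], which is essentially optimal, and replaces it by a smaller one when the losses permit. For seminorm-Lipschitz losses, hereditary discrepancy determines the optimal long-run regret within a factor of four. Our algorithm approaches this value within a squared logarithm without knowing the seminorm. We leave open whether this logarithmic factor can be reduced while keeping both the running time and the lower-order terms polynomial in $n$.

## Appendix

### A. Proof of Lemma 1

We first check the conditions of (2). Clearly $p_j^\pm\le\frac13$. If one of the two equals $\frac13$, their sum is at least $\frac13$. Otherwise,

$$
p_j^++p_j^-=\tfrac23\exp(-Q_{ii}/2)\cosh\big((Q\mathbf w_j)(i)\big)\ge\tfrac23\exp(-2/3)>\tfrac13 .
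$$

In each stage, $\mathbf w_1+\mathbf w_2+\mathbf w_3$ starts at zero. By (2), it ends as a signing of the coordinates where $2^k\mathbf y$ is odd. Stage $k$ therefore moves $\mathbf y$ from $2^{-k}\mathbb Z^n$ to $2^{-(k-1)}\mathbb Z^n$ without leaving the cube. The output is binary.

Condition on the earlier stages. Each $\mathbf w_j$ starts with the density $\pi$ of $\mathcal N(0,\Sigma)$. Its transition probabilities depend only on its own state, and

$$
\pi(\mathbf w)\,p^+(\mathbf w)=\tfrac13\min\{\pi(\mathbf w),\pi(\mathbf w+\mathbf e_i)\}=\pi(\mathbf w+\mathbf e_i)\,p^-(\mathbf w+\mathbf e_i).
$$

As in [12], this detailed balance preserves $\pi$. The final vectors $\mathbf w_{k,j}$ of stage $k$ therefore each have law $\mathcal N(0,\Sigma)$. We can write the error as the convex combination

$$
\boldsymbol\xi=\sum_{k=1}^m\sum_{j=1}^3\frac{2^{-k}}3\,(3\mathbf w_{k,j})+2^{-m}\cdot0 .
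$$

Convexity and $\phi(0)\le\mathbb E\,\phi(3\mathbf w)$ give the comparison.

Taking $\phi$ linear gives $\mathbb E\,\boldsymbol\xi=0$. Each output coordinate is thus Bernoulli with mean $\mathbf x(i)$, so $\mathbb E\|\boldsymbol\xi\|_2^2\le n/4$. Taking $\phi(\mathbf z)=\mathbf z^\top\Sigma^{-1}\mathbf z$ gives the last claim. ∎

### B. Proof of Lemma 2

We omit the index $t$ where possible. The inequality $T\Sigma T^\top\preceq C$ is equivalent to $4\Sigma\preceq(\Sigma+C)C^{-1}(\Sigma+C)$. The difference between the two sides is $(\Sigma-C)C^{-1}(\Sigma-C)\succeq0$. This proves the first claim.

For the second claim, we use the S-divergence [16] as a potential:

$$
\Phi(\Sigma,C)=\ln\det\frac{\Sigma+C}2-\frac12\ln\det\Sigma-\frac12\ln\det C .
$$

It is nonnegative by concavity of $\ln\det$, and it vanishes when $\Sigma=C$. It is unchanged when the same invertible congruence is applied to both arguments. We bound its change under three operations.

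*The update (3).* By congruence invariance, $\Phi(P^{-1}\Sigma P^{-\top},C)=\Phi(\Sigma,PCP^\top)$. We have $\det P=1+\beta\,\mathbf g^\top\boldsymbol\xi$ and

$$
PCP^\top-C=\beta(\boldsymbol\xi\mathbf g^\top C+C\mathbf g\boldsymbol\xi^\top)+\beta^2(\mathbf g^\top C\mathbf g)\,\boldsymbol\xi\boldsymbol\xi^\top .
$$

By concavity of $\ln\det$, the change in $\Phi$ is at most

$$
\begin{aligned}
&\operatorname{tr}\big[(\Sigma+C)^{-1}(PCP^\top-C)\big]-\ln\det P\\
&\quad=\beta\,\mathbf g^\top T\boldsymbol\xi+\beta^2(\mathbf g^\top C\mathbf g)\,\boldsymbol\xi^\top(\Sigma+C)^{-1}\boldsymbol\xi-\ln(1+\beta\,\mathbf g^\top\boldsymbol\xi).
\end{aligned}
$$

Now use $C\preceq2I$, $(\Sigma+C)^{-1}\preceq\Sigma^{-1}$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$. The change is at most

$$
-\beta\,\mathbf g^\top(\boldsymbol\xi-T\boldsymbol\xi)+\beta^2L^2\big(\|\boldsymbol\xi\|_2^2+2\,\boldsymbol\xi^\top\Sigma^{-1}\boldsymbol\xi\big). \tag{7}
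$$

By Lemma 1, the last term has expectation at most $\beta^2L^2(n/4+18n)\le19\beta^2nL^2$.

*A repair (4).* For $X\succ0$, we have $1/(X^{-1})_{ii}=\min\{\mathbf z^\top X\mathbf z:\mathbf z(i)=1\}$, which is superadditive in $X$. Since $(C^{-1})_{ii}\le1$, it follows that $[(\Sigma+C)^{-1}]_{ii}\le q/(1+q)$. By the matrix determinant lemma, the change in $\Phi$ is at most

$$
\ln\Big(1+\frac{q-1}{q+1}\Big)-\frac12\ln q=\ln\frac{2\sqrt q}{1+q}\le\frac12\ln\frac{48}{49}\le-\frac1{98}, \tag{8}
$$

where we used $q>4/3$.

*A change from $C$ to $C'$.* After a congruence, we may assume that both matrices are diagonal. For any positive diagonal $C$,

$$
\frac{\partial\Phi}{\partial\ln C_{ii}}=C_{ii}\,[(\Sigma+C)^{-1}]_{ii}-\frac12\in\Big[-\frac12,\frac12\Big].
$$

Changing the diagonal entries one at a time yields

$$
\Phi(\Sigma,C')-\Phi(\Sigma,C)\le\tfrac12\delta(C,C'). \tag{9}
$$

In round $t$, apply (9) to pass from $C_{t-1}$ to $C_t$, then (7), and then (8) for each repair. Since $\Phi(\Sigma_1,C_0)=0$, summing gives

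$$
0\le\mathbb E\,\Phi(\Sigma_{\tau+1},C_\tau)\le\frac{D_\tau}2-\beta\,\mathbb E\sum_t\mathbf g_t^\top(\boldsymbol\xi_t-T_t\boldsymbol\xi_t)+19\beta^2nL^2\tau-\frac{\mathbb EK_\tau}{98}.
$$

Rearranging and dividing by $\beta$ proves the lemma. ∎

### C. Proof of Lemma 3

Let $\eta_j$ be the step size of the $j$th descent. Projection is nonexpansive, so

$$
\mathbf g_t^\top(\mathbf x_t^j-\mathbf u_t)\le\frac{\|\mathbf x_t^j-\mathbf u_t\|_2^2-\|\mathbf x_{t+1}^j-\mathbf u_t\|_2^2}{2\eta_j}+\frac{\eta_jL^2}2 .
$$

Within the cube, replacing $\mathbf u_t$ by $\mathbf u_{t+1}$ changes a squared distance by at most $2\sqrt n\|\mathbf u_{t+1}-\mathbf u_t\|_2$. The sum over $t$ is therefore at most $(n+2\sqrt nU)/(2\eta_j)+\eta_jL^2\tau/2$.

Let $s=(1+2U/\sqrt n)^{1/2}$, which lies in $[1,2^m)$. For the index $j$ with $2^{j-1}\le s<2^j$, this sum is at most $\frac32sL\sqrt{n\tau}$.

In each round, the numbers $\mathbf g_t^\top\mathbf x_t^1,\dots,\mathbf g_t^\top\mathbf x_t^m$ lie in an interval of length $L\sqrt n$. Exponential weights with rate $\alpha=2/(L\sqrt{n\tau})$ thus has regret at most $\ln(1/\omega_1^j)/\alpha+\alpha nL^2\tau/8$ against index $j$ [7]. Since $\omega_1^j\ge2^{-j}$ and $j\le s$, this is at most $0.6\,sL\sqrt{n\tau}$.

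Passing to the grid adds at most $\tau L\sqrt n\,2^{-m-1}\le L\sqrt n/4$. The total is at most $2.35\,sL\sqrt{n\tau}\le4L\sqrt{\tau(n+\sqrt nU)}$. ∎

### D. Proof of Theorem 1

Since $f_t(\mathbf x_t^\star)\le f_t(\mathbf b_t^\star)$, it suffices to compare with $\mathbf x_t^\star$. By convexity,

$$
f_t(\hat{\mathbf x}_t)-f_t(\mathbf x_t^\star)\le\mathbf g_t^\top(\mathbf x_t-\mathbf x_t^\star)+L\|\boldsymbol\xi_t\|_2 .
$$

Lemmas 1 and 3 give the bound with the first entry of the minimum.

For the second entry, evaluate the tangent plane at $\hat{\mathbf x}_t$ at the point $\mathbf x_t^\star+T_t\boldsymbol\xi_t$. By the definition of $\check f_t$,

$$
f_t(\hat{\mathbf x}_t)\le\check f_t(\mathbf x_t^\star+T_t\boldsymbol\xi_t)+\mathbf g_t^\top(\mathbf x_t-\mathbf x_t^\star)+\mathbf g_t^\top(\boldsymbol\xi_t-T_t\boldsymbol\xi_t). \tag{10}
$$

Let $\mathbb E_t$ denote expectation conditional on everything before the randomization of round $t$. Under this conditioning, $T_t$ is fixed. For $\mathbf w\sim\mathcal N(0,\Sigma_t)$, Lemma 1 gives the first inequality in

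$$
\mathbb E_t\,\check f_t(\mathbf x_t^\star+T_t\boldsymbol\xi_t)\le\mathbb E_t\,\check f_t(\mathbf x_t^\star+3T_t\mathbf w)\le f_t(\mathbf x_t^\star)+\gamma_t(C_t).
$$

The second inequality is Jensen's inequality, after adding to $T_t\mathbf w$ an independent centered Gaussian with covariance $C_t-T_t\Sigma_tT_t^\top\succeq0$. Sum (10) over $t$, apply Lemmas 2 and 3, and substitute $\beta=a/(L\sqrt{n\tau})$. This proves the regret bound.

For the running time, maintain $Q=\Sigma^{-1}$ and a factor $F$ with $\Sigma=FF^\top$. Each stage of $\mathcal R$ then costs $O(n^2)$. The update (3) replaces $F$ by $P_t^{-1}F$. A repair replaces $F$ by

$$
\Big(I+\frac{\sqrt q-1}q\,\mathbf e_i\mathbf e_i^\top Q\Big)F .
$$

Both multipliers are rank-one perturbations of $I$, so $F$ and $Q$ can be updated in $O(n^2)$ operations.

It remains to count the repairs. Apply Lemma 2 with $C_t=2I$. Then $D_\tau=0$, and $T_t$ is symmetric with eigenvalues in $(0,2)$, so $\|\boldsymbol\xi_t-T_t\boldsymbol\xi_t\|_2\le\|\boldsymbol\xi_t\|_2$. Hence

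$$
\mathbb EK_\tau\le98\big(a\sqrt\tau/2+19a^2\big)=O(\tau).
$$

The expected total cost is $O(mn^2\tau)$. ∎

### E. Proof of Lemma 4

We use the following estimate, which is a rescaling of the mean-norm bound in [18, Corollary 1.6], based on [17]. There is an absolute constant $c_0$ such that, for every origin-symmetric convex body $K\subset\mathbb R^k$ of volume at least one, some matrix $B$ with $\det B=1$ satisfies

$$
\mathbb E\|B\mathbf z\|_K\le c_0\sqrt{\ln2k},\qquad\mathbf z\sim\mathcal N(0,I_k). \tag{11}
$$

Here $\|\cdot\|_K$ is the norm whose unit ball is $K$.

*Choice of $C$.* Write $N(\mathbf x)=\|A\mathbf x\|$, where $\|\cdot\|$ is a norm on $\mathbb R^r$ and $A\in\mathbb R^{r\times n}$ has rank $r$ and columns $\mathbf v_i$. Let $\mathbf z\sim\mathcal N(0,I_r)$. As in [14], minimize $\mathbb E\|F\mathbf z\|$ over invertible $F$ subject to $\|F^{-1}\mathbf v_i\|_2^2\le1$ for all $i$. The minimum is attained, because the objective bounds $F$ and the constraints bound $F^{-1}$. After a change of coordinates, the minimizer is $F=I$. Let $\ell=\mathbb E\|\mathbf z\|$.

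Set $C=2(I+A^\top A)^{-1}$, a form also used in [10]. Since $\|\mathbf v_i\|_2\le1$, we have $C\in\mathcal C$. Since $ACA^\top\preceq2I_r$, we have $\mathbb E\,N(\mathbf w)\le\sqrt2\,\ell$. The matrix $A^\top A$ has rank $r$ and trace at most $n$, so

$$
\delta(2I,C)=\ln\det(I+A^\top A)\le r\ln(1+n/r).
$$

It remains to prove that $\ell\le\Lambda(N)$.

*Optimality conditions.* Let $\mathbf h(\mathbf z)$ be the gradient of $\|\cdot\|$, which exists almost everywhere. It satisfies $\mathbf h(\mathbf z)^\top\mathbf z=\|\mathbf z\|$ and $|\mathbf h(\mathbf z)^\top\mathbf y|\le\|\mathbf y\|$ for all $\mathbf y$. By dominated convergence, the objective has gradient $M=\mathbb E[\mathbf h(\mathbf z)\mathbf z^\top]$ at $I$.

The $i$th constraint has gradient $-2\mathbf v_i\mathbf v_i^\top$ at $I$, so the direction $I$ strictly decreases every active constraint. The Karush–Kuhn–Tucker conditions therefore hold:

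$$
M=\sum_i\nu_i\mathbf v_i\mathbf v_i^\top,\qquad\nu_i\ge0,\qquad\nu_i=0\text{ unless }\|\mathbf v_i\|_2=1 .
$$

Thus $M\succeq0$ and $\sum_i\nu_i=\operatorname{tr}M=\ell$. Moreover,

$$
M^3=\sum_i\nu_i(M\mathbf v_i)(M\mathbf v_i)^\top. \tag{12}
$$

*The bound $\ell\le rG$.* For a Euclidean unit vector $\mathbf y$,

$$
\mathbf v_i^\top M\mathbf y\le\|\mathbf v_i\|\,\mathbb E|\mathbf z^\top\mathbf y|\le G .
$$

Hence $\|M\mathbf v_i\|_2\le G$. Taking traces in (12) gives $\ell^3/r^2\le\operatorname{tr}M^3\le\ell G^2$, so $\ell\le rG$.

*The discrepancy bound.* Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $M$, and let $H_r=\sum_{k\le r}1/k$. The eigenvalues sum to $\ell$, so some $k$ satisfies $k\mu_k\ge\ell/H_r$. Let $A_S$ consist of the columns of $A$ indexed by $S$. By (12) and the Cauchy–Binet formula,

$$
\sum_{|S|=k}\det(A_S^\top M^2A_S)\prod_{i\in S}\nu_i
$$

is the $k$th elementary symmetric polynomial in $\mu_1^3,\dots,\mu_r^3$. It is therefore at least $\mu_k^{3k}$. Also, $\sum_{|S|=k}\prod_{i\in S}\nu_i\le\ell^k/k!\le(3\ell/k)^k$. Hence some $S$ of size $k$ satisfies

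$$
\det(A_S^\top M^2A_S)^{1/k}\ge\frac{k\mu_k^3}{3\ell}>0. \tag{13}
$$

In particular, $K=\{\mathbf y\in\mathbb R^k:\|A_S\mathbf y\|\le\operatorname{hd}(N)\}$ is a symmetric convex body. We claim that its volume is at least one. As in [8], round a dyadic point of $\mathbb R^k$ to an integer point one digit at a time, using an optimal signing for each digit. The error has norm at most $\sum_{j\ge1}2^{-j}\operatorname{hd}(N)$, so it lies in $K$. The closed set $\mathbb Z^k+K$ thus contains every dyadic point and equals $\mathbb R^k$. This proves the claim.

Take $B$ from (11), and set $Y=MA_SB$ and $W=(Y^\top Y)^{-1/2}Y^\top$. The rows of $W$ are orthonormal, so $W\mathbf z\sim\mathcal N(0,I_k)$. Therefore,

$$
\begin{aligned}
c_0\operatorname{hd}(N)\sqrt{\ln2k}
&\ge\mathbb E\|A_SBW\mathbf z\|\ \ge\ \mathbb E\big[\mathbf h(\mathbf z)^\top A_SBW\mathbf z\big]\\
&=\operatorname{tr}(YW)=\operatorname{tr}\big[(Y^\top Y)^{1/2}\big]\\
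&\ge k\det(Y^\top Y)^{1/(2k)}\ \ge\ \frac{(k\mu_k)^{3/2}}{\sqrt{3\ell}}\ \ge\ \frac{\ell}{\sqrt3\,H_r^{3/2}} .
\end{aligned}
$$

The last line uses the arithmetic–geometric mean inequality, $\det B=1$, and (13). Since $k\le r$ and $H_r\le1+\ln r$, we obtain $\ell\le c\operatorname{hd}(N)\ln^2 2r$. ∎

### F. Proof of Theorem 2

Both parts use the same construction. Fix a seminorm $N$, a point $\mathbf o$ of the cube, and a vertex $\mathbf b$. Let $d_{\mathbf b}(\mathbf x)$ be the $N$-distance from $\mathbf x$ to the segment $[\mathbf o,\mathbf b]$. Define

$$
\phi_{\mathbf b}(\mathbf x)=\min_{s\in[0,1]}\Big\{N\big(\mathbf x-\mathbf o-s(\mathbf b-\mathbf o)\big)+\frac{\epsilon s}2\Big\}.
$$

This function is convex, nonnegative, 1-Lipschitz in $N$, and at least $d_{\mathbf b}$. It vanishes exactly where $N(\mathbf x-\mathbf o)=0$, and $\phi_{\mathbf b}(\mathbf b)\le\epsilon/2$.

Let $\psi_{\mathbf b}(\mathbf x)=\min_{\mathbf z}\{\phi_{\mathbf b}(\mathbf x-\mathbf z)+\|\mathbf z\|_2^2/(2\mu)\}$ be its Moreau envelope. It is convex, differentiable, nonnegative, and 1-Lipschitz in $N$, and it has the same zeros as $\phi_{\mathbf b}$. For sufficiently small $\mu>0$, it lies between $\phi_{\mathbf b}-\epsilon/2$ and $\phi_{\mathbf b}$. Hence

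$$
\psi_{\mathbf b}(\mathbf x)-\psi_{\mathbf b}(\mathbf b)\ge d_{\mathbf b}(\mathbf x)-\epsilon. \tag{14}
$$

In each part, we draw vertices $\mathbf b_t$ independently, so that $\mathbf b_t$ is independent of $\hat{\mathbf x}_t$. Since $f_t(\mathbf b_t^\star)\le f_t(\mathbf b_t)$, it suffices to bound $\mathbb E[f_t(\hat{\mathbf x}_t)-f_t(\mathbf b_t)]$ from below. Averaging then yields a fixed loss sequence with the claimed regret.

(i) Take $N=L\|\cdot\|_2$ and $\mathbf o=\frac12\mathbf 1$. Let $\mathbf b_t$ be uniform on $\{0,1\}^n$, and set $f_t=\psi_{\mathbf b_t}$. The unique relaxed optimum is $\mathbf o$.

For a fixed vertex $\mathbf v$, let $\rho$ be the cosine of the angle between $\mathbf v-\mathbf o$ and $\mathbf b_t-\mathbf o$, and let $\rho_+=\max\{\rho,0\}$. The variable $\rho$ is an average of $n$ independent fair signs, so $\mathbb E\rho_+^2=1/(2n)$. The distance to a segment is at least the distance to the ray containing it, so

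$$
d_{\mathbf b_t}(\mathbf v)\ge\frac{L\sqrt n}2\sqrt{1-\rho_+^2}\ge\frac{L\sqrt n}2(1-\rho_+^2).
$$

Taking expectations and using (14) proves (i).

(ii) Let $S$ attain the maximum defining $\operatorname{hd}(N)$, let $\mathbf 1_S$ be its indicator vector, and take $\mathbf o=\frac12\mathbf 1_S$. Let $\mathbf b_t$ equal $0$ or $\mathbf 1_S$ with probability $\frac12$ each, and set

$$
f_t(\mathbf x)=\psi_{\mathbf b_t}(\mathbf x)+\sum_{i\notin S}N(\mathbf e_i)\,\mathbf x(i).
$$

This loss is $N$-regular and is minimized over the cube at $\mathbf o$. Its $i$th partial derivative is at most $2N(\mathbf e_i)$ in absolute value, so $\|\nabla f_t\|_2\le L$.

For a vertex $\mathbf v$, let $\mathbf v'$ agree with $\mathbf v$ on $S$ and vanish elsewhere. The Lipschitz property gives $f_t(\mathbf v)\ge\psi_{\mathbf b_t}(\mathbf v')$, while $f_t(\mathbf b_t)=\psi_{\mathbf b_t}(\mathbf b_t)$. Write $\mathbf v'-\mathbf o=\boldsymbol\chi/2$, where $\boldsymbol\chi$ is a signing of $S$. For some $s,s'\in[0,1]$,

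$$
d_{\mathbf 1_S}(\mathbf v')=N(\boldsymbol\chi/2-s\mathbf o),\qquad d_0(\mathbf v')=N(\boldsymbol\chi/2+s'\mathbf o).
$$

The point $\boldsymbol\chi/2$ lies on the segment between these two arguments. By convexity, one of the two distances is at least $N(\boldsymbol\chi)/2\ge\operatorname{hd}(N)/2$. Thus $\mathbb E\,d_{\mathbf b_t}(\mathbf v')\ge\operatorname{hd}(N)/4$, and (14) proves (ii). ∎
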